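# THE NUMBER OF STEPS OF DIRECT METHODS FOR THE STIELTJES LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

Obstacle problems and other free boundary problems, once written as variational inequalities and discretized, lead to the linear complementarity problem: find $u\in R^n$ such that

$$Au\ge b,\quad u\ge 0,\quad u^T(Au-b)=0. \tag{1}$$

Here $A$ is a Stieltjes matrix (S-matrix), that is, symmetric and positive definite with nonpositive off-diagonal entries. Then (1) has a unique solution, which depends continuously on $b$, and every principal submatrix of $A$ has a nonnegative inverse. Zhou's Algorithm DM [1], which is essentially the method of Chandrasekaran [2], finds $u$ exactly by solving at most $n$ linear systems in succession. A problem with a fixed boundary needs only one. We ask whether this long succession can be avoided.

Cryer [3] solved the tridiagonal case efficiently. Papadopoulos and Hintermüller [4] studied the growth of the number of steps under mesh refinement for one algorithm, the primal-dual active set method. For accuracy $\varepsilon$, Chen, Peng and Wang [5] obtained nearly linear time for graph Laplacians, and Vladu [6] needed about $n^{1/3}$ linear systems for any S-matrix. Both bounds carry a factor $\log(1/\varepsilon)$. For the related problem of scaling an S-matrix of condition number $\kappa$, Liu, Sidford and Tu [7] reduced the number of linear systems to a polynomial in $\log n$, $\log\kappa$ and $\log\log(1/\varepsilon)$. They left open how that problem compares with (1).

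We prove, with no complexity hypothesis, that no such bound holds for (1) among methods built from rational operations and comparisons. This remains true if one step may solve polynomially many linear systems of polynomial order whose coefficients depend on the data. For the seven-point Laplacian, and for certain heptadiagonal matrices with $\kappa<2$, the exact solution requires $\Omega(\sqrt{n/\log n})$ such steps in the worst case. For affine methods, defined below, which include the usual active set methods, the best possible number of steps for these matrices has exact order $n/\log n$. For the five-point Laplacian both lower bounds hold with $\sqrt n$ in place of $n$. Seven diagonals are the threshold, since $O(\log n)$ steps suffice for every pentadiagonal S-matrix.

For subscript sets $S,S'$, let $v(S)$, $A(S)$ and $A(S,S')$ be the corresponding subvector and submatrices. Let $u^S$ equal $A(S)^{-1}b(S)$ on $S$ and zero elsewhere. If $P=\{i:u_i>0\}$ is the support of $u$, then $u=u^P$. The graph of $A$ joins $i\ne j$ when $a_{ij}\neq0$. We call $A$ pentadiagonal or heptadiagonal if $a_{ij}=0$ for $|i-j|>2$ or $|i-j|>3$ respectively. For $q=2,3$, let $A_q$ be the matrix of order $n=N^q$ on the grid $\{1,\dots,N\}^q$ with $2q$ on the diagonal and $-1$ for neighbouring points. These are the five-point and seven-point Laplacians. We write $x^+=\max(x,0)$, and logarithms have base 2.

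**Lemma 1.** *We have $u=\max_S u^S$ componentwise. When $b$ runs along a straight line, $P$ takes at most $4n+1$ values.*

*Proof.* Since $A(S)u(S)\ge (Au)(S)\ge b(S)$, we have $u\ge u^S$, with equality for $S=P$. So $u_i$ is a nonnegative convex function of $b$, and its zeros on a line form an interval. These intervals have at most $2n$ end points in all. ∎

Our basic observation is that on a *plane* of right-hand sides, $P$ can take exponentially many values. A few steps cannot tell them apart. We now say what a step is.

**Definition.** Fix $A$. A *method of width $p$ and degree $d$* keeps a list of real numbers, at first the components of $b$.

(a) In one *step* it appends at most $p$ numbers and learns their signs. Each is a quotient, with nonzero denominator, of two real polynomials of degree at most $d$ in the numbers already listed. The polynomials may depend in any way on $A$ and on the signs learned before.

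(b) After $R$ steps it names, on the basis of the signs, $n$ listed numbers as its answer $\tilde u$.

The method has *accuracy* $\varepsilon$ if $\|\tilde u-u\|_\infty\le\varepsilon$ whenever $\|b\|_\infty\le1$. It is *direct* if $\varepsilon=0$. It is *affine* if $d=1$ and all denominators are constant.

Algorithm DM is a direct affine method of width $2n$ with at most $n+1$ steps. Any rule that chooses sets $S$ by inspecting the signs of earlier vectors $u^S$ and $Au^S-b$ is affine. By Cramer's rule, one step of width and degree $n$ solves any nonsingular system of order $n$ whose coefficients are on the list. So Newton, penalty and interior point iterations are also covered, as long as they use only rational operations and comparisons.

**Theorem 1.** *There are an absolute constant $c>0$ and heptadiagonal S-matrices $B_n$ of every order $n\ge2$, with condition number less than 2 and entries from a fixed finite set of rationals, such that the following holds. Let $A=B_n$ or $A=A_3$, with $\nu=n$, or let $A=A_2$, with $\nu=\sqrt n$. Let $p\ge n\ge2$, $0\le\varepsilon\le1/2$ and $m=\min\{\nu,\log(1/\varepsilon)\}$. Every method of width $p$, degree $d$ and accuracy $\varepsilon$ with $R$ steps satisfies*

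$$(R+1)^2\log(pd)\ge cm .$$

*If the method is affine, then $(R+1)\log p\ge cm$.*

**Theorem 2.** *For every S-matrix with integer entries of at most $\ell$ bits, there exists a direct affine method of width polynomial in $n$ and $\ell$ with $O(n/\log n)$ steps.*

**Theorem 3.** (a) *If the graph of the S-matrix $A$ is outerplanar, in particular if $A$ is pentadiagonal, there is a direct affine method of polynomial width with $O(\log n)$ steps. For rational data of this kind, $u$ can be computed in NC, that is, in polylogarithmic time with polynomially many processors.*

(b) *Given a rational heptadiagonal S-matrix and a rational $b$, written in binary, deciding whether $u_n>0$ is P-complete under logarithmic space reductions.*

Several ideas in the proofs come from elsewhere. Mulmuley [8] bounded parallel time for flow problems by counting cells in a family with few parameters, and we follow his plan. Our folding map is related to the constructions of Ben-Tal and Nemirovski [9] for the disc and of Yarotsky [10] for the parabola. Here it must be realized with nonnegative weights only, and then inside a fixed symmetric matrix. Storing a circuit in the digits of one number is in the spirit of Helmbold and Mayr [11]. Theorem 2 applies the point location technique of Kane, Lovett and Moran [12].

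We first turn one-way computations into problems of the form (1). A *network* has nodes $v$ with integer levels $|v|$, constants $c_v$, and weights $g_{vw}\ge0$ which vanish unless $|w|<|v|$. We assume $\sum_wg_{vw}\le G$ and $\sum_vg_{vw}\le G$, where $G\ge2$. The nodes of level at most 0 are *inputs* and have prescribed values. The other values are given by

$$x_v=\Big(\sum_w g_{vw}x_w+c_v\Big)^+ . \tag{2}$$

For $0<\eta\le1/(8G)$ we also consider, with the same inputs, the system

$$y_v=(\Psi y)_v^+,\qquad (\Psi y)_v=\sum_wg_{vw}y_w+\sum_w\eta^{2(|w|-|v|)}g_{wv}y_w+c_v . \tag{3}$$

In either system, the quantity whose positive part is taken is called the *argument* at $v$.

For a finite network, put $U_v=\eta^{|v|}y_v$ at the nodes other than inputs. Then (3) says exactly that $U$ solves (1) with

$$a_{vv}=1,\quad a_{vw}=a_{wv}=-\eta^{|v|-|w|}g_{vw}\ \ (|w|<|v|),\quad b_v=\eta^{|v|}\Big(c_v+\sum_{w\text{ input}}g_{vw}y_w\Big), \tag{4}$$

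all other entries being zero. The absolute off-diagonal row sums are at most $2G\eta\le1/4$. So this is an S-matrix with eigenvalues in $[3/4,5/4]$. In particular (3) has a unique solution, continuous in the inputs.

**Lemma 2.** (a) *Let $\omega>0$ satisfy $2G\omega_w\le\omega_v\le(8G)^{|v|-|w|}\omega_w$ whenever $g_{vw}>0$. Let $\Lambda$ be a finite set of nodes. Suppose that two vectors $x,y$ satisfy $y=(\Psi y)^+$ and $|x-(\Psi x)^+|\le\delta\omega$ on $\Lambda$, and $|y-x|\le4\delta\omega$ outside $\Lambda$. Then $|y-x|\le4\delta\omega$ and $|\Psi y-\Psi x|\le3\delta\omega$ on $\Lambda$.*

(b) *Suppose that a finite network has inputs in $[0,K]$ and $|c_v|\le K$. At every other node, the values in* (2) *and* (3)*, and also the arguments, differ by at most*

$$8G^2\eta^2K(2G)^{|v|}. \tag{5}$$

*Moreover $y_v\le2K(2G)^{|v|}$.*

*Proof.* (a) Let $M=\sup|y-x|/\omega$, which is finite. Then

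$$|\Psi y-\Psi x|\le(1/2+8G^2\eta^2)M\omega\le\tfrac58M\omega .$$

Hence $M\le\max(4\delta,\ 5M/8+\delta)$. This gives $M\le4\delta$ and both assertions.

(b) Take $\omega_v=(2G)^{|v|}$, and let $\Lambda$ consist of all nodes other than inputs. By induction the solution of (2) satisfies $x\le K\omega$ on $\Lambda$. So the second sum in $(\Psi x)_v$ is at most $\delta\omega_v$, where $\delta=2G^2\eta^2K$. Now apply (a). ∎

Next we define the folding map. For $0\le r\le1$ and $1/4\le a\le3/4$, let

$$\gamma_r=16r(1-r)-15,\qquad H_r(X,Y)=16\big((1-r)X+rY\big)+\gamma_r,$$

$$F_a(X,Y)=\big(H_a^+,\ H_{a-1/4}^++H_{a+1/4}^+\big).$$

We use the coordinates $(\tau,\mu)$ defined by

$$X=1-\tau^2+\mu,\qquad Y=1-(1-\tau)^2+\mu .$$

Since $Y-X=2\tau-1$, this change of coordinates is a homeomorphism of the plane.

**Lemma 3.** *Put $\tau'=4|\tau-a|$ and $\mu'=16\mu$, and choose $\sigma=\pm1$ with $\sigma(\tau-a)\ge0$. Then*

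$$H_a=1-\tau'^2+\mu',\quad H_{a+\sigma/4}=1-(1-\tau')^2+\mu',\quad H_{a-\sigma/4}=1-(1+\tau')^2+\mu'. \tag{6}$$

*If the first two numbers are nonnegative and the third is nonpositive, then $F_a$ maps $(\tau,\mu)$ to $(\tau',\mu')$. This is so when $\mu=0$ and $\tau'\le1$.*

*Proof.* Substitution gives $H_r=1-16(\tau-r)^2+16\mu$, from which everything follows. ∎

We use two networks that compute this map for $X,Y\ge0$.

*The band block* has inputs $X,Y$ at levels $-1,0$ and one node at each level $1,\dots,7$. With $r=a-1/4$ and $r'=a+1/4$, its values are

$$x_1=(1-r)X+rY,\qquad x_2=(1-r')X+r'Y,\qquad x_3=(8x_1+8x_2+\gamma_a)^+,$$

$$x_4=(16x_1+\gamma_r)^+,\qquad x_5=(16x_2+\gamma_{r'})^+,\qquad x_6=x_3,\qquad x_7=x_4+x_5 .$$

Its *outputs* are $(x_6,x_7)=F_a(X,Y)$, its *height* is $T=7$, and we may take $G=24$. No weight spans more than three levels. Until the proof of Theorem 3 we take $a=1/2$. Node 5, whose argument is then $H_{3/4}$, is called the *marker*.

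*The lattice block* computes

$$F_{1/2}(X,Y)=\big((8X+8Y-11)^+,\ 2(6X+2Y-6)^++2(2X+6Y-6)^+\big).$$

Consider four registers $r_i$, with $i$ taken modulo 4, starting from $(r_0,r_1,r_2,r_3)=(X,0,Y,0)$. An instruction clears a register, adds $r_{i+1}$ or $r_{i-1}$ to $r_i$, or replaces $r_i$ by $(r_i+\gamma)^+$ for a constant $\gamma$. The following 27 instructions leave $F_{1/2}(X,Y)$ in $(r_0,r_2)$.

1. By sixteen additions, make $r_1=6X+2Y$ and $r_3=2X+6Y$.
2. Clear $r_0$, add $r_1$ and $r_3$ to it, and replace it by $(r_0-11)^+$.
3. Replace $r_1$ by $(r_1-6)^+$ and $r_3$ by $(r_3-6)^+$.
4. Clear $r_2$, and add each of $r_1,r_3$ to it twice.

We lay this program out in $Z^2$. The level of $v$ is $v_1+v_2$. A node $v$ receives weight 1 from each of $v-(1,0)$ and $v-(0,1)$ that is a node, so $G=2$. Register $i$ at time $t$ is represented by the node

$$v(t,i)=2\big(\lceil t/2\rceil+i,\ \lfloor t/2\rfloor-i\big),\qquad 0\le t\le54,\quad i\in Z .$$

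The points two units to the left of and below $v(t+1,i)$ are, in some order, $v(t,i)$ and $v(t,i')$. Here $i'=i+1$ for even $t$ and $i'=i-1$ for odd $t$. Give each instruction two time units and execute it in one in which the neighbour it needs is available. All other contents are copied unchanged.

The midpoint between $v(t,j)$ and $v(t+1,i)$, for $j\in\{i,i'\}$, is made a node exactly when the old $r_j$ is used in the new $r_i$. A constant $\gamma$ is placed at the corresponding midpoint, and all other constants are zero. At $t=0$ and $t=54$ we delete the nodes $v(t,i)$ with odd $i$. No node has two odd coordinates, so a midpoint can be adjacent only to the ends of its segment. Thus (2) executes the program.

This network is invariant under translation by $(8,-8)$. The lattice block is its finite quotient. It has two inputs, two outputs and height $T=108$. Its marker is the midpoint at which 6 is subtracted from $r_3$, and the argument there is $H_{3/4}/2$.

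A *chain of length $k$* consists of $k$ copies of a block. The outputs of each copy are the inputs of the next, and the levels increase by $T$ from copy to copy. Let $Q$ be the set $[1/4,3/4]\times[-1/20,1/20]$ in the coordinates $(\tau,\mu)$. On $Q$ we have $0<X,Y<1$, so we may take $K=15$ in Lemma 2. The next lemma is a covering argument of the kind used for horseshoes in dynamical systems. Its point is that $\eta$ need not decrease with $k$.

**Lemma 4.** *There is an absolute constant $\eta_0>0$ with the following property. For either block, every $0<\eta\le\eta_0$, every $k$ and every $\sigma\in\{-1,1\}^k$, there is an input in $Q$ for which the solution of* (3) *on the chain of length $k$ satisfies*

$$\sigma_j(\Psi y)_{i_j}\ge1/16,\qquad j=1,\dots,k,$$

*where $i_j$ is the marker of the $j$-th copy.*

*Proof.* We work in the coordinates $(\tau,\mu)$. Let $Q'=[1/5,4/5]\times[-1/10,1/10]$, and for $s=\pm1$ let

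$$E_s(\tau',\mu')=(1/2+s\tau'/4,\ \mu'/16).$$

Then $E_s(Q')\subset Q$. For $w=(\tau',\mu')\in Q'$, the first two numbers in (6) exceed $1/4$ and the third is below $-1/4$. So $F_{1/2}(E_sw)=w$, and with input $E_sw$ the argument of the marker in (2), multiplied by $s$, is at least $1/8$.

For $z\in Q$, solve (3) on the copies $j,\dots,k$ alone with input $z$. Let $F^{(j)}(z)$ be the pair of values at the outputs of copy $j$. This map is continuous. By (5), after a shift of the levels, all values and arguments in copy $j$ differ from those of (2) by at most $8G^2\eta^2K(2G)^T$. This bound does not depend on $j$ or $k$. Hence, for a suitable $\eta_0$ and all $w\in Q'$,

$$\|F^{(j)}(E_sw)-w\|_\infty\le1/20,$$

and the argument at $i_j$, multiplied by $s$, is at least $1/16$.

For $z'\in Q$, the continuous map $w\mapsto z'+w-F^{(j)}(E_sw)$ therefore sends $Q'$ into itself. By Brouwer's theorem there is a $w\in Q'$ with $F^{(j)}(E_sw)=z'$. Starting from any $z_{k+1}\in Q$, we can thus choose $z_j\in E_{\sigma_j}(Q')$ with $F^{(j)}(z_j)=z_{j+1}$, for $j=k,\dots,1$.

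Solve (3) on the whole chain with input $z_1$. The restriction of the solution to the copies $j,\dots,k$ solves (3) there, with the outputs of copy $j-1$ as inputs. By uniqueness and induction, the input of copy $j$ is $z_j$. The assertion follows. ∎

**Lemma 5.** *There are absolute constants $c_1>0$ and $0<\theta<1$, and matrices $B_n$ as described in Theorem 1, such that the following holds for each pair $A,\nu$ of that theorem. There are $k\ge c_1\nu-1$ distinct subscripts $i_1,\dots,i_k$ and an affine map $z\mapsto b(z)$ from $R^2$ to $R^n$ such that, for every $\sigma\in\{-1,1\}^k$, some $z$ gives $\|b(z)\|_\infty\le1$ and*

$$u_{i_j}\ge\theta^j\ \text{ if }\sigma_j=1,\qquad u_{i_j}=0\ \text{ if }\sigma_j=-1. \tag{7}$$

*Proof.* The parameter $z$ is the input $(X,Y)$ of a chain, on which the right-hand side in (4) depends affinely. Since $u$ is positively homogeneous in $b$, it suffices to bound $\|b(z)\|_\infty$ by an absolute constant and then decrease $\theta$. For bounded $n$ we may take $k=0$.

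*The matrix $B_n$.* Take the band chain of length $k=\lfloor n/7\rfloor$ with a fixed rational $\eta\le\eta_0$. Extend the matrix (4) by an identity block to order $n$, and extend $b$ by zeros. Since $|i_j|\le7j$, Lemma 4 gives (7) with $\theta=\eta^7/16$.

*Passage to a grid.* Let $\Gamma$ be a finite graph with degrees at most 4, whose vertices we call junctions. Add pendant edges so that every junction has degree 4. Subdivide every edge into $L\ge2$ edges, and delete the free end of each pendant edge. Suppose that the resulting graph $\Gamma_L$ is an induced subgraph of the grid $\{1,\dots,N\}^q$. Define

$$\rho_0=0,\quad\rho_1=1,\quad\rho_{j+1}=2q\rho_j-\rho_{j-1},\qquad \alpha=2q-\frac{4\rho_{L-1}}{\rho_L},\qquad\eta=\frac1{\alpha\rho_L}.$$

Since $\rho_{j+1}\ge3\rho_j$, we have $2<\alpha\le6$, and $\eta\le\eta_0$ once $L$ exceeds an absolute constant.

Let $U\le2K$ solve (1) with matrix $I-\eta\,\mathrm{Adj}(\Gamma)$ and right-hand side $f$. On the grid put $b=\alpha f$ at the junctions, $b=0$ on the rest of $\Gamma_L$, and $b=-4qK$ elsewhere. Put $u=U$ at the junctions and $u=0$ outside $\Gamma_L$. At the $j$-th point of the path from $v$ to $w$, let $u$ have the value

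$$(\rho_{L-j}U_v+\rho_jU_w)/\rho_L\in[0,2K],$$

where $U_w=0$ if $w$ is a deleted end. Then $A_qu-b$ vanishes at the inner points of the paths and is nonnegative outside $\Gamma_L$. At a junction $v$ it equals $\alpha(U_v-\eta\sum_{w\sim v}U_w-f_v)$. So $u$ solves (1) for $A_q$.

For networks made from the lattice block, the matrix (4) has the form $I-\eta\,\mathrm{Adj}(\Gamma)$. Also $U\le2K$ by Lemma 2(b), and $f$ is bounded by an absolute constant. It remains to find the induced subgraphs.

*The matrix $A_3$.* Let $\Gamma$ be the graph of the lattice chain of length $k$ without its inputs. Arrange $k$ equal cubes along a path that winds through a cubic array of side $\lceil k^{1/3}\rceil$, so that consecutive cubes share a face. Draw the $j$-th copy, with its pendant edges, in the $j$-th cube. The edges are drawn as internally disjoint lattice paths, and those between consecutive copies cross the common face at fixed points. This is possible because the degrees are at most 4 and paths can pass round one another in three dimensions. Only finitely many cases occur, according to the faces used and to whether the copy is first or last. So the side of the cubes and the lengths of the paths are bounded by an absolute integer $C_1$.

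Dilate the drawing by a large even integer $\lambda$. It becomes an induced subgraph, and each path has even length at most $C_1\lambda$. In each path choose one dilated unit segment. In its middle third insert rectangular teeth of width 2, spaced 2 apart, of heights at most $\lambda/8$. The drawing remains induced, since this middle third is at distance at least $\lambda/3$ from the other segments. A tooth of height $h$ adds $2h$ to the length, so for large $\lambda$ any even number up to $\lambda^2/100$ can be added. With a large constant $\lambda$, all paths can therefore be given the length $L=C_1\lambda$. Thus $\Gamma_L$ fits into a grid of side $O(k^{1/3})$, and Lemma 4 gives (7) with $k\ge c_1n-1$.

*The matrix $A_2$.* Unroll the lattice chain of length $k$ into the periodic network in $Z^2$, and lift the solution $y$ of Lemma 4 to it. Let $\Lambda$ be the set of nodes other than inputs with $|v_1-v_2|\le W$. Let $\hat y$ solve (3) on $\Lambda$, with the same inputs and with value zero at the remaining nodes. Put

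$$\omega_v=8^{|v|}\,2^{|v_1-v_2|-W}.$$

When $g_{vw}>0$, the ratio $\omega_v/\omega_w$ is 4 or 16. Outside $\Lambda$ we have $|\hat y-y|\le2K\omega$ by Lemma 2(b). So Lemma 2(a), with $\delta=K/2$, gives $|\Psi\hat y-\Psi y|\le2K\omega$ on $\Lambda$.

Every marker has a representative with $v_1-v_2=13$. Take $W=3kT+23$. At these representatives the error is at most $30\cdot2^{-10}<1/32$, so $\sigma_j(\Psi\hat y)_{i_j}\ge1/32$.

Let $\Gamma$ be the subgraph of $Z^2$ induced on $\Lambda$. Place the junction $v$ at $Lv$ and draw its four paths straight. This realizes $\Gamma_L$ as an induced subgraph of a grid of side $O(k)$. Hence (7) holds with $k\ge c_1N-1$. ∎

The last lemma shows that outerplanar graphs behave quite differently when only a few boundary values vary. Fix $b$. For a subscript set $J$, let $\partial J$ be the set of its neighbours outside $J$. For $\xi\in R^{\partial J}$, consider (1) with matrix $A(J)$ and right-hand side $b(J)-A(J,\partial J)\xi$. Let $\mathcal P(J)$ be the family of supports of its solutions as $\xi$ varies.

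**Lemma 6.** *If the graph of $A$ is outerplanar and $|\partial J|\le9$, then $|\mathcal P(J)|\le(n+1)^{17}$.*

*Proof.* Take two solutions, extend them by their boundary values $\xi$, and let $w$ be their difference on $J\cup\partial J$. Let $C$ be a connected component of $\{w>0\}$, and suppose that $C\subset J$. On $C$ the first solution is positive, so its residual vanishes, while the residual of the second is nonnegative. Hence $\sum_ja_{ij}w_j\le0$ for $i\in C$. Since $w\le0$ on $\partial C$, this gives $A(C)w(C)\le0$, and so $w(C)\le0$, a contradiction. The same argument applies to $\{w<0\}$. Every component of these two sets therefore meets $\partial J$, and there are at most nine components in all.

Draw the graph with its vertices on a circle and its edges as noncrossing chords. Suppose that $w$ has alternating signs at 18 points of $J$, taken in circular order, and label each point by its component. Consecutive labels differ. No subsequence $C,C',C,C'$ with $C\ne C'$ occurs, since it would force two disjoint paths to cross. But a sequence on $s$ symbols with these two properties has length at most $2s-1$ [13], which here is 17.

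So no set of 18 points is met by one member of $\mathcal P(J)$ in exactly its odd-numbered points and by another in exactly its even-numbered points. Sauer's lemma [14] says that a family of subsets of an $n$-set which cuts out all subsets of no $(s+1)$-set has at most $\sum_{j\le s}\binom nj$ members. We apply it with $s=17$. ∎

**Proof of Theorem 1.** Use the family of Lemma 5. Let $k'$ be the largest $j\le k$ with $\theta^j>2\varepsilon$, or 0 if there is none. Then $m=O(k'+1)$. Add to the method one affine step which computes $\tilde u_{i_j}-\theta^j/2$ for $j\le k'$. By (7), its signs are $\sigma_1,\dots,\sigma_{k'}$. So the extended method has at least $2^{k'}$ different histories of signs on the inputs $b(z)$ of norm at most 1.

We bound the number of histories from above. We use the fact that $p$ real polynomials of degree at most $\Delta$ in two variables take $O(p^2\Delta^2)$ sign vectors, zero signs included [15].

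In an affine method, once the earlier signs are fixed, all new numbers are affine functions of $z$. Each history thus has $O(p^2)$ continuations, and $k'=O((R+1)\log p)$.

In general, fix a history of $r$ steps. Suppose that the listed numbers have the form $f_i(z)/f_0(z)$, with polynomials of degree at most $\Delta_r$. At the start we may take $\Delta_0=1$. After numerator and denominator are multiplied by $f_0^d$, each new number has the form $\varphi_j(z)/\psi_j(z)$ with degrees at most $d\Delta_r$. Its sign is that of $\varphi_j\psi_j$. So the history has $O(p^2d^2\Delta_r^2)$ continuations. Using the common denominator $f_0\prod_j\psi_j$, we may take $\Delta_{r+1}=(1+pd)\Delta_r$. Therefore, with an absolute constant $C$,

$$2^{k'}\le\prod_{r=0}^{R}Cp^2d^2(1+pd)^{2r},$$

and $k'=O((R+1)^2\log(pd))$. Since $p\ge2$, both assertions follow. ∎

**Proof of Theorem 2.** For each $S$, consider the components of $u^S$ on $S$ and those of $Au^S-b$ outside $S$. After multiplication by $\det A(S)>0$, they are linear forms in $b$ whose coefficients are integers of polynomially many bits. Let $\mathcal H$ be the set of these forms, so that $|\mathcal H|\le n2^n$. Their signs determine $P$.

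We use the following result of [12]. For linear forms in $n$ variables with integer coefficients bounded by $M\ge2$, there is an integer $D=O(n\log(nM))$ such that, for any $b$ and any $D$ such forms, the sign of one of them at $b$ is implied by the signs at $b$ of the others and of their pairwise differences. In our case $D$ is polynomial in $n$ and $\ell$.

Let $\mathcal H'$ be the set of forms whose signs are not yet implied. Draw $s=2nD$ of them independently and uniformly, and test them and their differences. Among any $s+1$ draws, fewer than $D$ have signs not implied by the tests on the rest. By symmetry, the expected fraction of $\mathcal H'$ left undetermined is at most $D/(s+1)<1/(2n)$. So the fraction is at most $1/n$ with probability at least $1/2$.

This event depends on $b$ only through the signs of the forms in $\mathcal H$ and of their differences. There are $2^{O(n^2)}$ such sign vectors. Hence there is a collection of $O(n^2)$ samples of which, for every $b$, at least one succeeds. Testing them all in one step divides $|\mathcal H'|$ by at least $n$. After $O(n/\log n)$ steps $P$ is known, and one more step gives $u^P$. ∎

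**Proof of Theorem 3.** (a) A pentadiagonal matrix has an outerplanar graph: put the odd subscripts in order on one line and the even ones on a parallel line. An outerplanar graph has treewidth at most 2. By [16] it has a rooted binary tree decomposition of depth $O(\log n)$ with bags of at most nine vertices, which can be found in NC.

For a tree node $t$, let $J_t$ consist of the subscripts that occur in the bags of its subtree but not in the bag of its parent. Then $|\partial J_t|\le9$. The set $J_t$ is the disjoint union of the sets belonging to the children of $t$ and of at most nine further subscripts.

We compute the families $\mathcal P(J_t)$ from the leaves upwards, treating all tree nodes of the same height together. A solution on $J_t$ restricts to a solution on the set of each child, for suitable boundary values. So every member of $\mathcal P(J_t)$ is a union of one member of the family of each child and a subset of the further subscripts. By Lemma 6 there are only polynomially many such candidates.

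A candidate $S$ belongs to $\mathcal P(J_t)$ exactly when, for some $\xi$, the vector

$$A(S)^{-1}\big(b(S)-A(S,\partial J_t)\xi\big)$$

is positive and its extension by zero has nonnegative residual on $J_t\setminus S$. These are $|J_t|$ linear inequalities, some strict, in at most nine unknowns. Their coefficients do not depend on $b$, and their constant terms are linear in $b$. By Helly's theorem they are solvable if and only if every subsystem of at most ten is solvable. Fourier–Motzkin elimination reduces each subsystem to a bounded number of sign conditions on linear forms in $b$. Thus one affine step of polynomial width tests all candidates.

At the root the family is $\{P\}$, and a final step computes $u^P$. For rational data each step consists of polynomially many independent inversions of submatrices of $A$, matrix products and eliminations of bounded size. Determinants are in NC [17], so the whole computation is in NC.

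(b) The problem is solvable in polynomial time by [1], [2]. We reduce to it the value problem for NAND circuits, which is P-complete [18]. Let the gates be $1,\dots,s$, each a constant or the NAND of two earlier gates. We may assume that gate $s-1$ is the output and that gate $s$ is the NAND of the output with itself.

Write $\sigma_k=1$ if gate $k$ is true and $\sigma_k=-1$ otherwise. Put $D_k=\sigma_k$ for a constant gate, and $D_k=1-\sigma_i-\sigma_j$ for the NAND of gates $i,j$. Then $\sigma_kD_k\in\{1,3\}$. Also $D_k=e_k-\sum_{i<k}h_{ki}\sigma_i$, where $e_k=\pm1$ and the nonnegative integers $h_{ki}$, with $\sum_ih_{ki}\le2$, are read off the circuit. Define

$$\zeta_k=\sum_{l=k}^s16^{k-l}\Big(e_l-\sum_{i<k}h_{li}\sigma_i\Big),\qquad\beta_k=\sum_{l>k}16^{k-l}h_{lk}\in[0,2/15].$$

Each bracket is at most 3 in absolute value. So $|\zeta_k-D_k|\le1/5$, $|\zeta_k|\le16/5$, and $\zeta_k$ has the sign $\sigma_k$. From $\zeta_{k+1}/16=\zeta_k-D_k-\sigma_k\beta_k$ we obtain

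$$|\zeta_k|-2-\beta_k=(\sigma_kD_k-2)+\sigma_k\zeta_{k+1}/16 .$$

The first term on the right is $\pm1$, and the second is at most $1/5$ in absolute value. Hence

$$\Big|\,\big||\zeta_k|-2-\beta_k\big|-1\Big|=|\zeta_{k+1}|/16 .$$

Apply $\tau\mapsto4|\tau-a|$ to $\tau=|\zeta_k|/8$, first with $a=(2+\beta_k)/8$ and then with $a=1/2$. The first result lies in $[2/5,3/5]$, and the second is $|\zeta_{k+1}|/8\le2/5$. So Lemma 3 applies to both maps with $\mu=0$.

Join $2(s-1)$ band blocks with these values of $a$, and give them the input $(\tau,\mu)=(|\zeta_1|/8,0)$. Neither $\zeta_1$ nor the $\beta_k$ require evaluating the circuit. Since $\zeta_s=D_s$, the final $\tau$ is $1/8$ if the output is true and $3/8$ if it is false. The final $X$ is accordingly $63/64$ or $55/64$. Append one node, of level $n=14(s-1)+1$, with value $(X-59/64)^+$. Its argument in (2) is $1/16$ or $-1/16$.

With $\eta=2^{-3n-20}$, $G=24$ and $K=15$, the bound (5) is less than $1/16$. So in the heptadiagonal problem (4), $u_n>0$ exactly when the output is true. Its data are dyadic numbers of polynomial length. They are obtained from the circuit by shifts and a bounded number of additions and multiplications each, so logarithmic space suffices. ∎

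**Remark 1.** Theorem 1 also holds, with a smaller $c$, for randomized methods that reach the required accuracy with probability at least $1/2$ for each $b$. Some fixed choice of the random numbers succeeds on half of the $2^{k'}$ inputs used in the proof, and the same count applies.

**Remark 2.** Zhou [1, Remark 2] asked whether Algorithm DM may start from an arbitrary subset of $P$. It may. If $S\subset P$ and $i\notin P$, Lemma 1 gives $(Au^S-b)_i\ge(Au-b)_i\ge0$, so the algorithm adds only subscripts of $P$. When it stops, $Au^S\ge b$. Then $A(P)u^S(P)\ge b(P)$, so $u^S\ge u$, and hence $u^S=u$.

**Remark 3.** Our lower bounds count successive steps, not arithmetic operations. They do not cover methods that extract roots or read the binary digits of the data at unit cost. The right-hand sides used are not smooth, and the bounds are significant only when $\log(1/\varepsilon)$ is large compared with $\log n$. Theorem 2 does not bound the work of choosing the tests, and the width in Theorem 3(a) is a polynomial of high degree.

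**Remark 4.** Two gaps remain for direct methods of polynomial width and degree. For affine methods and $A_2$, the best number of steps lies between the orders $\sqrt n/\log n$ and $n/\log n$. For general methods and $A_3$ or $B_n$, it lies between the orders $\sqrt{n/\log n}$ and $n/\log n$.
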